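# Strong Convexity from Quadratic Growth by Averaging the Moreau-Yosida Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method for the Moreau-Yosida regularization of a convex function on $\Re^n$ is usually analyzed under BD-regularity, which amounts to strong convexity near the solution. Quadratic growth does not imply this property. We show that it does after the regularization is suitably averaged over the proximal metric. For a given growth constant $\mu$ and $n\ge2$, the best modulus of strong convexity that such an average can guarantee is of exact order $\mu/\sqrt n$. One explicit average, chosen without knowledge of $\mu$, approximates the usual regularization with a prescribed relative error $\delta$ and, for small $\mu$, attains this order up to the factor $\delta$ and logarithms. Its derivatives off the solution set obey bounds that are optimal in $n$ and $\delta$. Under quadratic growth, its gradient is semismooth at the solution whenever the usual gradient is directionally differentiable there. Newton's method with exact evaluations then converges globally and Q-superlinearly.

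## 1 Introduction

Suppose that $f:\Re^n\to\Re$ is convex and that the problem

$$\text{minimize}\quad f(x) \tag{1}$$

has a nonempty solution set $X$, with optimal value $\bar f$. For $\lambda>0$, the Moreau-Yosida regularization

$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\} \tag{2}$$

has the same minimizers as $f$ and a Lipschitz continuous gradient $g$. Fukushima and Qi [7] minimized $F$ by a generalized Newton method. They proved superlinear convergence when $g$ is semismooth and BD-regular at the solution $\bar x$.

BD-regularity means that $F$ is strongly convex near $\bar x$. It is equivalent to tilt stability of $\bar x$ [14, 4], so no choice of $\lambda$ can create it; see [13] for the global version of this fact. A weaker and more natural assumption is *quadratic growth*: for some $\mu>0$ and $r_0\in(0,\infty]$,

$$f(z)\ge\bar f+\frac\mu2\|z-\bar x\|^2\qquad\text{whenever }\|z-\bar x\|\le r_0. \tag{3}$$

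We ask whether the gap between the two assumptions belongs to problem (1), or only to the use of one fixed metric in (2). For a symmetric positive definite matrix $M$, put

$$F_M(x)=\min_z\Big\{f(z)+\frac12\langle z-x,M^{-1}(z-x)\rangle\Big\}, \tag{4}$$

as in [10]. For a probability measure $\nu$ on such matrices, put

$$\Phi_\nu(x)=\int F_M(x)\,d\nu(M). \tag{5}$$

This function is convex and its set of minimizers is $X$. If one $F_M$ fails to be BD-regular, so do all the others. Nevertheless, we show that their average can be strongly convex under (3) alone.

Theorems 2 and 3 determine the price: the best modulus that a measure $\nu$ can guarantee is of order $\mu/\sqrt n$. Theorem 4 gives a single measure, independent of $f$ and $\mu$, for which BD-regularity is *equivalent* to (3). The main tool is a bound on the derivatives of the average, and Theorem 5 shows that this bound cannot be improved by any other smoothing of comparable accuracy. Section 5 shows that, under (3), the same average also reduces semismoothness to directional differentiability.

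Several earlier constructions are related. Convolution gives smoothness with a similar factor $\sqrt n$ [5], but it may move the minimizers, and it leaves an open flat region flat if its radius is small. Azagra and Ferrera [2] construct a smooth convex function with a prescribed set of minimizers. Azagra [1] approximates coercive convex functions finely by analytic, locally strongly convex ones. These two results rest on constructions adapted to the given set or function, and do not address the dependence on the dimension. Schneider [18] smooths support functions at a radius proportional to the distance from the origin. Our average acts similarly, but it does not require knowledge of $\bar x$. Integrals of proximal mappings are studied in general by Bùi and Combettes [3]. Another way to avoid nonsingularity assumptions is to modify Newton's method, as is done in [11] for twice differentiable functions. We modify the function instead.

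## 2 Preliminaries

This section fixes the notation and records some elementary estimates.

Let $\mathcal P$ be the cone of symmetric positive definite $n\times n$ matrices, with the Lebesgue measure of the space of symmetric matrices. Matrices carry the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For $M\in\mathcal P$ we write

$$w=w(M)=\max\{\|M\|,\|M^{-1}\|\}\ge1.$$

Unless stated otherwise, $c,C,c_k,C_k$ are positive constants that depend at most on the index $k$. In particular, they do not depend on $n$ or $f$.

Let $p_M(x)$ be the minimizer in (4), and let $p=p_{\lambda I}$. It is standard [9, 10] that $\bar f\le F_M\le f$, that $F_M$ is convex, and that $F_M(x)-\frac12\langle x,M^{-1}x\rangle$ is concave. The gradient $g_M(x)=M^{-1}(x-p_M(x))$ vanishes exactly on $X$ and is characterized by

$$s=g_M(x)\iff s\in\partial f(x-Ms). \tag{6}$$

The function $\lambda F_{\lambda M}$ is the function $F_M$ associated with $\lambda f$. This allows us to take $\lambda=1$ in most proofs.

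**Proposition 1** *Let $\lambda=1$ and $M,N\in\mathcal P$. Then*

$$\|g_M(x)-g_N(y)\|\le\|M^{-1}\|\big(\|x-y\|+\|M-N\|\,\|g_N(y)\|\big), \tag{7}$$

$$\|g(x)\|\le2w\|g_M(x)\|, \tag{8}$$

$$-\tfrac12\langle g(x),(M-I)g(x)\rangle\le F_M(x)-F(x)\le\tfrac12\langle g(x),(M^{-1}-I)g(x)\rangle. \tag{9}$$

**Proof.** Put $s=g_M(x)$ and $s'=g_N(y)$. By (6) and the monotonicity of $\partial f$,

$$\langle s-s',M(s-s')\rangle\le\langle s-s',x-y+(N-M)s'\rangle,$$

which gives (7). Applying (7) to the pair $(I,M)$ with $y=x$ gives (8). For the upper bound in (9), take $z=p(x)$ in (4). For the lower bound, replace $f(z)$ in (4) by its minorant $f(p(x))+\langle g(x),z-p(x)\rangle$. □

For a Lipschitz mapping $G$, the set $\partial_BG(x)$ consists of the limits of Jacobians of $G$ at points tending to $x$. The mapping is *BD-regular* at $x$ if all these limits are nonsingular. If $G$ is the gradient of a convex function, the limits are positive semidefinite and form a compact set. Hence BD-regularity is equivalent to strong convexity near $x$. The mapping is *semismooth* at $x$ if it is directionally differentiable there and $Vh-G'(x;h)=o(\|h\|)$ for $V\in\operatorname{conv}\partial_BG(x+h)$; see [16].

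The next proposition shows that BD-regularity of $g$ is hard to verify even when quadratic growth is known.

**Proposition 2** *For maxima $f$ of finitely many rational convex quadratic forms satisfying $f(z)\ge\frac12\|z\|^2$, it is co-NP-hard to decide whether $g$ is BD-regular at $0$.*

**Proof.** Let $L$ be the Laplacian of a graph on $m$ vertices, and let $\kappa$ be a positive integer. For $v=(u,t)\in\Re^m\times\Re$, put $q_0(v)=\langle u,Lu\rangle-(4\kappa-1)t^2$ and $q_i(v)=t^2-u_i^2$ for $1\le i\le m$. The supremum of $\langle u,Lu\rangle$ over $(-1,1)^m$ is four times the size of a maximum cut. So some $v$ makes all $q_i(v)$ positive if and only if there is a cut of size at least $\kappa$. Deciding this is NP-complete [8].

With $\varepsilon=1/(4m+8\kappa)$, define

$$f(v,y)=\|v\|^2+\max\{0,\ y^2-\varepsilon q_0(v),\dots,\ y^2-\varepsilon q_m(v)\}.$$

All pieces except the first dominate $\frac12\|(v,y)\|^2$. If there is no such cut, the first piece is redundant, so $f$ and $F$ are strongly convex. Otherwise $f=\|v\|^2$ on a nonempty open cone. Then $F$ does not depend on $y$ on the image of this cone under $I+\lambda\nabla f$, and $\partial_Bg(0)$ contains a singular matrix. □

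## 3 Averaged Regularization

For $\beta\ge n+1$, let $\rho$ be the probability density on $\mathcal P$ given by

$$\rho(M)=Z^{-1}\exp\big(-\beta\operatorname{tr}(M+M^{-1})\big). \tag{10}$$

We write $\mathbb E$ and $\mathbb P$ for the corresponding expectation and probability, and define

$$\Phi_{\lambda,\beta}(x)=\mathbb E\,F_{\lambda M}(x),\qquad\theta=\frac{n+1}{2\beta}\le\frac12. \tag{11}$$

**Lemma 1** *We have $\mathbb EM=aI$ and $\mathbb EM^{-1}=bI$, where $a\le1+\theta$ and $\frac23\le b\le1$. There is an absolute constant $R_0\ge2$ such that*

$$\mathbb P(w>R)\le C\beta^{-1}e^{-R/4}\qquad\text{for all }R\ge R_0. \tag{12}$$

*In particular, each moment of $w$ is bounded independently of $n$ and $\beta$.*

**Proof.** The two means are multiples of $I$ by orthogonal invariance. The density decays rapidly at infinity and at the boundary of $\mathcal P$, and its logarithmic gradient is $-\beta(I-M^{-2})$. Apply the divergence theorem to the vector fields $\rho(M)I$ and $\rho(M)M$. This gives $\mathbb E\operatorname{tr}M^{-2}=n$ and $n(n+1)/2=\beta n(a-b)$. Hence $b\le1$ and $a=b+\theta$. Since $ab\ge1$ by the Cauchy-Schwarz inequality, $b\ge2/3$.

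Put $u(t)=t+1/t$. The unordered eigenvalues of $M$ have a joint density proportional to $\prod_{i<j}|t_i-t_j|\prod_ie^{-\beta u(t_i)}$ [12, Theorem 3.2.17]. Given $t_2,\dots,t_n$, the density of $t_1$ is therefore proportional to $|Q(t)|e^{-\beta u(t)}$, where $Q(t)=\prod_{j\ge2}(t-t_j)$.

There is $c\in(0,1]$ such that $\exp\int_1^2\log|y-\tau|\,dy\ge c(1+\tau)$ for all $\tau\ge0$. Also $|t-\tau|\le(1+t)(1+\tau)$. By Jensen's inequality,

$$|Q(t)|\le\Big(\frac{1+t}c\Big)^{n-1}\int_1^2|Q(y)|\,dy.$$

As $u\le5/2$ on $[1,2]$, the conditional density is at most $[c^{-1}(1+t)e^{5/2-u(t)}]^\beta$. This is at most $e^{-\beta u(t)/2}$ when $u(t)\ge R_0$, for a suitable $R_0$.

If $w>R$, some eigenvalue satisfies $u(t_i)>R$. Since $\beta u\ge\beta+u$, we obtain

$$\mathbb P(w>R)\le ne^{-\beta/2}e^{-R/4}\int_0^\infty e^{-u(t)/4}\,dt,$$

which implies (12). □

**Proposition 3** *The function $\Phi_{\lambda,\beta}$ is convex, its gradient is Lipschitz continuous with modulus $1/\lambda$, and*

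$$(1-\theta)(F-\bar f)\le\Phi_{\lambda,\beta}-\bar f\le F-\bar f.$$

**Proof.** Let $\lambda=1$. The function $\Phi_{1,\beta}$ is convex and $\Phi_{1,\beta}-\frac b2\|\cdot\|^2$ is concave, which gives the first claims. For the inequalities, average (9) and use $\frac12\|g(x)\|^2\le F(x)-\bar f$. □

To differentiate the average, we compensate a change of $x$ by a change of $M$. For $s\ne0$, let

$$K(s,h)=\frac{hs^T+sh^T}{\|s\|^2}-\frac{\langle h,s\rangle\,ss^T}{\|s\|^4}. \tag{13}$$

This is the correction in Powell's symmetric update [15]. It is linear in $h$, has rank at most two, and satisfies

$$K(s,h)s=h,\qquad\|K(s,h)\|_F\le\sqrt2\,\|h\|/\|s\|.$$

By (6), whenever $s\neq0$ and both $M$ and $M+K(s,h)$ lie in $\mathcal P$,

$$g_M(x)=s\iff g_{M+K(s,h)}(x+h)=s. \tag{14}$$

**Lemma 2** *Fix $x\notin X$ and $h\in\Re^n$. Put $s=s(M)=g_M(x)$, $K=K(s,h)$, $T(M)=M+K$ and $U=\{M\in\mathcal P\mid T(M)\in\mathcal P\}$.*

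*(i) For almost every $M$, the Hessian $V=\nabla^2F_M(x)$ exists and $\|V\|\le w$.*

*(ii) For every integrable function $\psi$,*

$$\int_{T(U)}\psi(N)\,dN=\int_U\psi(M+K)\,|\det(I+VK)|\,dM. \tag{15}$$

*(iii) If $M\in U$, $V$ exists and $I+VK$ is nonsingular, then $\nabla^2F_{M+K}(x+h)=(I+VK)^{-1}V$.*

**Proof.** By (7), $s(\cdot)$ is locally Lipschitz continuous, hence differentiable almost everywhere. Let $M$ be a point of differentiability. For small $y$, put $s'=g_M(x+y)$. Then (14) gives

$$s'=s\big(M-K(s',y)\big)=s-Ds(M)[K(s,y)]+o(\|y\|).$$

Thus $V$ exists, and (7) bounds its norm. This proves (i). Differentiating the identity $s(M+E)=g_M(x-E\,s(M+E))$, which follows from (6), we find

$$Ds(M)[E]=-VEs.$$

The mapping $T$ is locally Lipschitz continuous. It is injective on the open set $U$, since $N=T(M)$ implies $M=N-K(g_N(x+h),h)$ by (14). Its derivative is $I+K'\circ Ds$, where $K'$ is the derivative of $K(\cdot,h)$ at $s$. Differentiating $K(s,h)s=h$ gives $K'[u]s=-Ku$, and so $Ds[K'[u]]=VKu$. Consequently

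$$\det(I+K'\circ Ds)=\det(I+Ds\circ K')=\det(I+VK).$$

Now (15) is the change of variables formula for injective locally Lipschitz mappings [6, Section 3.3].

For (iii), keep the matrix $K$ fixed and differentiate the identity $g_{M+K}(y)=g_M(y-Kg_{M+K}(y))$ at $y=x+h$. The argument of $g_M$ equals $x$ there, and $g_{M+K}$ is Lipschitz continuous. □

The next proof is an integration by parts in the spirit of the Malliavin calculus. Here $\|D^k\Psi(x)\|$ denotes the norm of the $k$th derivative as a multilinear form.

**Theorem 1** *The function $\Phi_{\lambda,\beta}$ is infinitely differentiable outside $X$, and for $k\ge2$ and $x\notin X$,*

$$\|D^k\Phi_{\lambda,\beta}(x)\|\le\frac{C_k}\lambda\left(\frac{\sqrt\beta}{\|x-p(x)\|}\right)^{k-2}. \tag{16}$$

**Proof.** Let $\lambda=1$ and $\gamma=\|g(x)\|>0$. We first derive a formula for the derivatives, and then estimate it.

Take $\chi\in C_c^\infty(\mathcal P)$ and put $\Psi_\chi=\int F_M\,\chi(M)\,dM$. By Lemma 2(i) and dominated convergence,

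$$\nabla^2\Psi_\chi(y)=\int\nabla^2F_N(y)\,\chi(N)\,dN\qquad\text{for every }y\notin X.$$

Let $\mathcal Q\subset\mathcal P$ be a compact neighborhood of the support of $\chi$. For small $h$, the formula for $T^{-1}$ shows that this support lies in $T(U)$ and that its preimage lies in $\mathcal Q$. Moreover $\mathcal Q\subset U$, and $\|VK\|<1$ on $\mathcal Q$. So Lemma 2 gives

$$\nabla^2\Psi_\chi(x+h)=\int_{\mathcal Q}\chi(M+K(s,h))\,\operatorname{adj}\big(I+VK(s,h)\big)\,V\,dM, \tag{17}$$

where adj is the adjugate. Here $s$ and $V$ do not depend on $h$. Hence $\Psi_\chi$ is infinitely differentiable outside $X$.

Now take $\chi=\rho(M)\,\zeta(\operatorname{tr}(M+M^{-1})/i)$, where $\zeta$ is a smooth cutoff equal to one near zero, and let $i\to\infty$. By (8), the derivatives of order $j$ of the integrand in (17) at $h=0$ are bounded by $A\gamma^{-j}w^q\rho(M)$, where $A$ and $q$ depend only on $n,\beta,j$. Thus all derivatives of $\Psi_\chi$ converge locally uniformly outside $X$. It follows that $\Phi_{1,\beta}$ is infinitely differentiable there and that, for $\|h\|=1$ and $K=K(s,h)$,

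$$\frac{d^j}{dt^j}\nabla^2\Phi_{1,\beta}(x+th)\Big|_{t=0}=\int\frac{d^j}{dt^j}\Big[\rho(M+tK)\operatorname{adj}(I+tVK)V\Big]_{t=0}\,dM. \tag{18}$$

Put $\ell=\gamma/\sqrt\beta$. By (8), $\|K\|_F\le3w/\gamma$. For complex $t$ with $|t|\le\ell/(6w^3)$, both $\|tVK\|$ and $\|tM^{-1}K\|$ are at most $\frac12$. Since $K$ has rank at most two,

$$\tfrac14\le|\det(I+tVK)|\le\tfrac94,\qquad\|\operatorname{adj}(I+tVK)V\|\le\tfrac92w.$$

For the same $t$, the resolvent identity gives

$$\rho(M+tK)=\rho(M)\,e^{-tS-\Gamma(t)}, \tag{19}$$

where

$$S=\beta\operatorname{tr}\big((I-M^{-2})K\big),\qquad\Gamma(t)=\beta t^2\operatorname{tr}\big((M^{-1}K)^2(M+tK)^{-1}\big).$$

We have $|\Gamma(t)|\le18\beta|t|^2w^5/\gamma^2\le\frac12$. Cauchy's estimate on the circle of radius $\ell/(6w^3+\ell|S|)$ therefore bounds the norm of (18) by

$$C_j\,\ell^{-j}\,\mathbb E\big[w\,(6w^3+\ell|S|)^j\big].$$

It remains to bound the moments of $\ell|S|$. Let $R\ge1$ and $t=\pm\ell/(6R^3)$. Apply (15) with $th$ in place of $h$ and $\psi=\rho$. The left side is at most one, and $U$ contains $\{w\le R\}$. By (19),

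$$1\ge\tfrac14e^{-1/2}\,\mathbb E\big[e^{-tS};\,w\le R\big].$$

Using both signs of $t$ and Markov's inequality, we get

$$\mathbb P(\ell|S|>R^4)\le\mathbb P(w>R)+14e^{-R/6}.$$

By (12), all moments of $\ell|S|$ are bounded by constants depending only on their order. So (18) has norm at most $C_j\ell^{-j}$, and (16) follows by polarization. □

## 4 Strong Convexity

We now turn growth of $f$ into a lower bound for the Hessian of the average. For $\bar x\in X$ and $r>0$, let

$$\omega(r)=\min_{\|z-\bar x\|=r}\frac{f(z)-\bar f}r.$$

This number is positive when $\bar x$ is the only minimizer. By convexity,

$$s\in\partial f(z),\quad\|s\|<\omega(r)\quad\Longrightarrow\quad\|z-\bar x\|<r. \tag{20}$$

**Lemma 3** *There are absolute constants $c_0\in(0,\frac14]$ and $C_0\ge1$ with the following property. If $\xi=\|x-\bar x\|>0$ and $\lambda\,\omega(c_0\xi/\sqrt\beta)\ge C_0\xi$, then $x\notin X$ and*

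$$\nabla^2\Phi_{\lambda,\beta}(x)\succeq\frac1{2\lambda}I.$$

**Proof.** Let $\lambda=1$, $\bar x=0$ and $r=c_0\xi/\sqrt\beta$. Put $C_0=2R$, where $R\ge R_0$ will be chosen below. Consider $y$ with $\|y-x\|\le\xi/2$. By (7), $\|g_M(y)\|\le w\|y\|\le\frac32w\xi$. So (20) gives

$$\|p_M(y)\|<r\qquad\text{whenever }w\le R.$$

For $M=I$ this yields $\|y-p(y)\|\ge\xi/4$. Hence $y\notin X$, and $\|D^3\Phi_{1,\beta}(y)\|\le4C_3\sqrt\beta/\xi$ by Theorem 1.

Next, $by-\nabla\Phi_{1,\beta}(y)=\mathbb E[M^{-1}p_M(y)]$. For every $M$,

$$\|M^{-1}p_M(y)\|=\|M^{-1}y-g_M(y)\|\le3w\xi.$$

By (12), $\sqrt\beta\,\mathbb E[w;\,w>R]\le\varepsilon(R)$, where $\varepsilon(R)$ does not depend on $n$ or $\beta$ and tends to zero as $R\to\infty$. Therefore

$$\|by-\nabla\Phi_{1,\beta}(y)\|\le\big(Rc_0+3\varepsilon(R)\big)\,\xi/\sqrt\beta.$$

Let $d$ be a unit vector and $0<\eta\le\frac12$. Use this estimate at $y=x$ and at $y=x+\eta\xi d/\sqrt\beta$, and apply Taylor's formula between these points. We obtain

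$$\|\nabla^2\Phi_{1,\beta}(x)d-bd\|\le2C_3\eta+\frac{2(Rc_0+3\varepsilon(R))}\eta.$$

Choose first $\eta$ small, then $R$ large, and then $c_0$ small, so that the right side is at most $\frac16$. Since $b\ge\frac23$, the result follows. □

**Theorem 2** *There is an absolute constant $C$ such that, if (3) holds and $\lambda\ge C\sqrt n/\mu$, then $\Phi_{\lambda,n+1}$ is strongly convex with modulus $1/(2\lambda)$ on the ball of radius $r_0\sqrt n$ about $\bar x$.*

**Proof.** By (3), $\omega(r)\ge\mu r/2$ for $r\le r_0$. So Lemma 3 applies at every $x\ne\bar x$ in the ball once $\lambda\ge2C_0\sqrt{n+1}/(c_0\mu)$. The gradient is Lipschitz continuous, so the single point $\bar x$ does not affect strong convexity. □

The choice $\lambda=C\sqrt n/\mu$ gives a modulus of order $\mu/\sqrt n$, and a condition number of at most two. The following theorem shows that no measure gives a modulus of larger order, even for well-conditioned differentiable $f$.

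**Theorem 3** *Let $n\ge2$ and let $\nu$ be any probability measure on $\mathcal P$. There are numbers $\kappa(\mu)\in[0,1]$, tending to zero as $\mu\to0$, with the following property. For every $\mu>0$, some convex function $f$ with $3\mu$-Lipschitz gradient satisfies (3) with $\bar x=0$ and $r_0=\infty$, while on no neighborhood of $0$ is $\Phi_\nu$ strongly convex with a modulus greater than*

$$\frac{9\,\kappa(\mu)\,\mu}{\sqrt{n-1}}.$$

**Proof.** Let $e_1,\dots,e_n$ be the coordinate vectors, and take $d\in\{e_2,\dots,e_n\}$. Put

$$\varphi(z)=\tfrac12\max\big\{\|z-\langle z,d\rangle d\|^2,\ \langle z,d\rangle^2\big\}\ge\tfrac14\|z\|^2.$$

Let $\varphi_N$ denote the regularization (4) of $\varphi$ with matrix $N$. Put $L=3\mu$ and $f=L\varphi_I$. Then $\nabla f$ is $L$-Lipschitz and $f(z)\ge L\|z\|^2/6$, which is (3). Composing the two regularizations gives $F_M=L\varphi_N$ with $N=I+LM$. The matrix $A=(I+N)^{-1}$ does not depend on $d$, and it satisfies $\|A\|\le\frac12$ and $N^{-1}\preceq2A$.

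Consider the quotient

$$\Delta_M(t)=\frac{\varphi_N(e_1+td)+\varphi_N(e_1-td)-2\varphi_N(e_1)}{t^2}\le\langle d,N^{-1}d\rangle\le2\langle d,Ad\rangle\le1.$$

Define

$$\alpha=\frac{\langle d,Ae_1\rangle}{\langle d,Ad\rangle},\qquad s=A(e_1-\alpha d).$$

Then $\langle s,d\rangle=0$ and $e_1=(s+\alpha d)+Ns$.

If $|\alpha|<\|s\|$, then $\nabla\varphi(s+(\alpha+t)d)=s$ for small $t$. By (6), $\nabla\varphi_N(e_1+td)=s$, and so $\Delta_M(t)=0$ for small $t$. Otherwise $|\alpha|\ge\|s\|\ge\|Ae_1\|-|\alpha|/2$, which gives

$$\langle d,Ad\rangle=\frac{|\langle d,Ae_1\rangle|}{|\alpha|}\le\frac32\,\frac{|\langle d,Ae_1\rangle|}{\|Ae_1\|}.$$

Combining the two cases with Fatou's lemma,

$$\limsup_{t\to0}\frac{\Phi_\nu(e_1+td)+\Phi_\nu(e_1-td)-2\Phi_\nu(e_1)}{t^2}\le9\mu\int\frac{|\langle d,Ae_1\rangle|}{\|Ae_1\|}\,d\nu. \tag{21}$$

Put

$$\kappa(\mu)=\frac1{\sqrt{n-1}}\sum_{i=2}^n\int\frac{|\langle e_i,Ae_1\rangle|}{\|Ae_1\|}\,d\nu.$$

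The Cauchy-Schwarz inequality gives $\kappa(\mu)\le1$. As $\mu\to0$, we have $A\to I/2$, so $\kappa(\mu)\to0$ by dominated convergence. For at least one choice of $d$, the right side of (21) is at most $9\kappa(\mu)\mu/\sqrt{n-1}$. Since $\Phi_\nu$ is positively homogeneous of degree two, the same bound holds at every positive multiple of $e_1$. □

When $\nu$ is concentrated on multiples of $I$, the right side of (21) is zero. So averaging over the scalar parameter $\lambda$ alone does not help. Also, since $\kappa(\mu)\to0$, a measure that does not depend on $\mu$ must lose more than the factor $\sqrt n$ as $\mu\to0$. We now show that logarithms suffice.

Fix $\lambda>0$ and $0<\delta\le\frac12$, and define

$$\Phi=\Big(1-\frac\delta2\Big)\Phi_{\lambda,(n+1)/\delta}+\frac\delta2\sum_{j=1}^\infty\frac1{j(j+1)}\,\Phi_{2^j\lambda,\,n+1}. \tag{22}$$

This function has the form (5), with a measure that depends only on $n$, $\lambda$ and $\delta$.

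**Theorem 4** *The function $\Phi$ has the following properties.*

*(i) It is convex, its gradient is Lipschitz continuous with modulus $1/\lambda$, and*

$$(1-\delta)(F-\bar f)\le\Phi-\bar f\le F-\bar f. \tag{23}$$

*(ii) It is infinitely differentiable outside $X$, and for $k\ge2$ and $x\notin X$,*

$$\|D^k\Phi(x)\|\le\frac{C_k}\lambda\left(\frac{\sqrt{n/\delta}}{\|x-p(x)\|}\right)^{k-2}. \tag{24}$$

*(iii) If $X=\{\bar x\}$ and $\xi=\|x-\bar x\|>0$, then*

$$\nabla^2\Phi(x)\succeq\frac{c\,\delta}{\Lambda\log^2(2\Lambda/\lambda)}\,I,\qquad\text{where }\ \Lambda=\max\Big\{\lambda,\ \frac\xi{\omega(c_0\xi/\sqrt{n+1})}\Big\}.$$

**Proof.** Part (i) follows from Proposition 3, because $\bar f\le F_{2^j\lambda I}\le F$ and $(1-\delta/2)^2\ge1-\delta$.

Comparing the values in (2) for two parameters shows that $\|x-p_{tI}(x)\|$ is nondecreasing in $t$. Hence Theorem 1 bounds each function $\Phi_{\cdot,\cdot}$ in (22) as in (24). The differentiated series converges locally uniformly outside $X$, which proves (ii).

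For (iii), take the least $j\ge1$ with $2^j\lambda\ge C_0\Lambda$. Then $2^j\lambda\le2C_0\Lambda$ and $j\le C\log(2\Lambda/\lambda)$. Apply Lemma 3 to the $j$th term of the series. All other terms are convex. □

**Corollary 1** *The gradient $\nabla\Phi$ is BD-regular at $\bar x\in X$ if and only if $f$ has quadratic growth at $\bar x$. If (3) holds and $\lambda\mu\le\sqrt n$, then $\Phi$ is strongly convex on the ball of radius $r_0\sqrt n$ about $\bar x$, with modulus*

$$\frac{c\,\delta\,\mu}{\sqrt n\,\log^2\big(2\sqrt n/(\lambda\mu)\big)}.$$

**Proof.** Under (3), we have $\Lambda\le C\max\{\lambda,\sqrt n/\mu\}$ on this ball, and Theorem 4(iii) applies. Conversely, BD-regularity makes $\Phi$ strongly convex near $\bar x$. Since $f\ge\Phi$, with equality at $\bar x$, this gives (3). □

The bound (24) is optimal among all functions satisfying (23), whether or not they are averages, and whether or not they are convex. The proof uses Lindeberg's device of replacing one random coordinate at a time.

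**Theorem 5** *Let $n\ge2$, $k\ge3$, $0<\delta\le\frac12$ and $f(z)=\|z_+\|^2/(2\lambda)$, where $z_+$ is the positive part of $z$. If $\Psi$ is $k$ times continuously differentiable outside $X$ and satisfies (23) in place of $\Phi$, then*

$$\sup_{x\notin X}\ \lambda\,\|x-p(x)\|^{k-2}\,\|D^k\Psi(x)\|\ge c_k\,(n/\delta)^{(k-2)/2}.$$

**Proof.** Let $\lambda=1$ and denote the supremum by $A$. Here $\bar f=0$, $F(x)=\|x_+\|^2/4$ and $x-p(x)=x_+/2$. Thus $\|D^k\Psi\|\le2^{k-2}A$ on the hyperplane $x_1=1$.

Let $Y$ take the value $1-i$ with probability $2^{1-k}\binom ki$ for even $i\in\{0,\dots,k\}$. Define $Z$ in the same way with odd $i$. Then $Z\le0$ and $\mathbb EY_+^2=2^{1-k}$. For a function $\psi$ of one variable, $\mathbb E\psi(\tau Y)-\mathbb E\psi(\tau Z)$ is $2^{1-k}$ times a $k$th difference with step $\tau$. So its absolute value is at most $2^{1-k}\tau^k\sup|\psi^{(k)}|$.

Take independent copies $Y_i,Z_i$ and $\tau^2=2^{k+1}\delta/(n-1)$. Replacing the coordinates one at a time gives

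$$\mathbb E\Psi(1,\tau Y_2,\dots,\tau Y_n)-\mathbb E\Psi(1,\tau Z_2,\dots,\tau Z_n)\le\tfrac12(n-1)\tau^kA=2^k\delta\,\tau^{k-2}A.$$

By (23), the left side is at least $\frac14\big((1-\delta)(1+4\delta)-1\big)\ge\delta/4$. Hence $A\ge2^{-k-2}\tau^{2-k}$. □

## 5 Global and Superlinear Convergence

We next consider the other assumption of [7], semismoothness. Throughout this section, $\Phi$ is the function (22).

**Theorem 6** *Suppose that (3) holds and that $g$ is directionally differentiable at $\bar x$. Then $\nabla\Phi$ is semismooth at $\bar x$. If $g$ is differentiable at $\bar x$, then $\Phi$ is twice continuously differentiable on $\Re^n$ and its Hessian is positive definite everywhere.*

**Proof.** Let $\bar x=0$ and $G=g'(0;\cdot)$. Since $g$ is Lipschitz continuous, $g(y)=G(y)+o(\|y\|)$. The mapping $G$ inherits from $g$ the inequality

$$\lambda\|G(y)-G(y')\|^2\le\langle G(y)-G(y'),y-y'\rangle.$$

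By (6), $g_M(x)=g(x-(M-\lambda I)g_M(x))$. So every cluster point $s$ of the bounded family $g_M(th)/t$, as $t\downarrow0$, solves

$$s=G(h-(M-\lambda I)s).$$

Two solutions satisfy $\langle s-s',M(s-s')\rangle\le0$, so the solution is unique. Thus $g_M$ is directionally differentiable at $0$, and its directional derivative is linear if $G$ is linear. By dominated convergence, the same holds for $\nabla\Phi$. Writing $H$ for its directional derivative, we have $\nabla\Phi(x)=H(x)+o(\|x\|)$.

Near $0$, convexity, (23) and Corollary 1 give

$$\|g(x)\|\,\|x\|\ge F(x)-\bar f\ge\Phi(x)-\bar f\ge m\|x\|^2$$

for some $m>0$. Hence (24) yields $\|D^3\Phi(x)\|=O(1/\|x\|)$. For unit vectors $d$ and $0<\eta\le\frac12$, Taylor's formula now gives

$$\nabla^2\Phi(x)d=\frac{H(x+\eta\|x\|d)-H(x)}{\eta\|x\|}+O(\eta)+\frac{o(1)}\eta\qquad(x\to0),$$

uniformly in $d$ and $\eta$. For $d=x/\|x\|$, the quotient equals $H(x)/\|x\|$. Letting first $x\to0$ and then $\eta\to0$, we obtain

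$$\nabla^2\Phi(x)x=H(x)+o(\|x\|), \tag{25}$$

which is semismoothness. If $H$ is linear, the quotient equals $Hd$ for every $d$, so $\nabla^2\Phi(x)\to H$. Positive definiteness follows from Theorem 4(iii) and Corollary 1. □

**Corollary 2** *Let $f:\Re^n\to\Re$ be any convex function. For almost every $v$ such that $f-\langle v,\cdot\rangle$ has a minimizer, the average (22) associated with $f-\langle v,\cdot\rangle$ is twice continuously differentiable on $\Re^n$, with a positive definite Hessian everywhere.*

**Proof.** Such vectors $v$ lie in the domain of the conjugate $f^*$, whose boundary is a null set. We use the theorems of Alexandrov and Mignot [17, Theorems 12.66 and 13.51]. They state that for almost every interior point $v$ there are a point $\bar x$ and a positive semidefinite matrix $A$ such that every element of $\partial f^*(v+s)$ equals $\bar x+As+o(\|s\|)$ as $s\to0$.

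Let $g$ and $F$ be associated with $f-\langle v,\cdot\rangle$. By (6), $x-\lambda g(x)\in\partial f^*(v+g(x))$. Hence $g$ is differentiable at $\bar x$, with Jacobian $(\lambda I+A)^{-1}$. So $F$, and with it $f-\langle v,\cdot\rangle\ge F$, has quadratic growth at $\bar x$. Now apply Theorem 6. □

The usual regularization has no such property. Let $E\subset\Re$ be a measurable set such that both $E$ and its complement meet every interval in positive measure. The function $g(x)=(3\lambda)^{-1}\int_0^x(1+1_E(t))\,dt$ is the Moreau-Yosida gradient of a strongly convex function. Every set $\partial_Bg(x)$ contains both $1/(3\lambda)$ and $2/(3\lambda)$, so $g$ is nowhere semismooth. A linear perturbation of $f$ only translates the graph of $g$.

By Theorem 4, Newton's method can be applied to $\Phi$ without generalized Hessians and without a regularizing term.

**Algorithm:**

**Step 0** (Initialization). Fix $\sigma\in(0,\frac12)$ and $x^0\in\Re^n$, and put $k:=0$.

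**Step 1** (Search direction). If $\nabla\Phi(x^k)=0$, stop. Otherwise solve $\nabla^2\Phi(x^k)d^k=-\nabla\Phi(x^k)$.

**Step 2** (Line search). Take the largest $\tau_k\in\{1,\frac12,\frac14,\dots\}$ for which

$$\Phi(x^k+\tau_kd^k)\le\Phi(x^k)+\sigma\tau_k\langle\nabla\Phi(x^k),d^k\rangle.$$

Put $x^{k+1}:=x^k+\tau_kd^k$, increase $k$ by one, and go to Step 1. □

**Theorem 7** *If problem (1) has a unique solution $\bar x$, the algorithm is well defined and either stops at $\bar x$ or converges to $\bar x$. In the latter case, if (3) holds and $g$ is directionally differentiable at $\bar x$, then $\tau_k=1$ for all large $k$ and the convergence is Q-superlinear.*

**Proof.** The Hessian exists and is positive definite at every $x\ne\bar x$, by Theorem 4. So the steps are well defined. The level sets of $\Phi$ are bounded, because its minimizer is unique.

Suppose that $\Phi(x^k)$ does not tend to $\bar f$. Then the iterates stay in a compact set that excludes $\bar x$. On this set $\nabla^2\Phi\succeq mI$ for some $m>0$, and $\|\nabla\Phi\|$ is bounded away from zero. The test in Step 2 holds for every step size up to $2(1-\sigma)\lambda m$. Hence $\Phi$ decreases by a fixed amount at each iteration, which is impossible. Thus $x^k\to\bar x$.

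Under the additional assumptions, put $h=x^k-\bar x$. By Corollary 1, the inverse Hessians are bounded near $\bar x$. Together with (25) and $\nabla\Phi(x^k)=H(h)+o(\|h\|)$, this gives $h+d^k=o(\|h\|)$. Consequently $\Phi(x^k+d^k)-\bar f=o(\|h\|^2)$. On the other hand, integrating $\nabla\Phi$ from $\bar x$ to $x^k$ gives

$$\Phi(x^k)-\bar f=\tfrac12\langle H(h),h\rangle+o(\|h\|^2)=-\tfrac12\langle\nabla\Phi(x^k),d^k\rangle+o(\|h\|^2).$$

The quantity $-\langle\nabla\Phi(x^k),d^k\rangle$ is at least a fixed positive multiple of $\|h\|^2$, and $\sigma<\frac12$. So the unit step is accepted for large $k$, and $\|x^{k+1}-\bar x\|=o(\|x^k-\bar x\|)$. □

## 6 Conclusion

Averaging the Moreau-Yosida regularization over the metric replaces BD-regularity by quadratic growth and, under that condition, replaces semismoothness by directional differentiability. For a known growth constant, the loss in the modulus is exactly of order $\sqrt n$ among all averages of the form (5). For an unknown constant some further loss is unavoidable, and we have not determined whether the squared logarithm in Corollary 1 is close to the truth.

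Theorem 7 counts Newton iterations and assumes exact evaluations. Each evaluation of $\Phi$ is an integral of proximal subproblems, so we make no claim about the total number of evaluations of $f$. The analysis of a sampled version with inexact subproblems, along the lines of [7], is left open.
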